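\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Db}{\overline{\mathbb{D}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\In}{\operatorname{In}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\artanh}{\operatorname{artanh}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An Index Theorem at the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tuned to the same sharpness threshold, gradient descent, heavy ball and Nesterov momentum have the same two-period orbits, which are critical points of the \textit{edge coupling}. Regis showed that a stable heavy-ball orbit must be a balanced saddle of this functional. The converse is false for heavy ball. We ask whether it becomes true when the optimizer may be chosen. Over all linear momentum methods with the given threshold, we prove that the least unstable dimension of a generic orbit is $|n_+-n_-|/2$, where $n_\pm$ count the positive and negative eigenvalues of the coupling's Hessian. We also determine exactly which orbits can be made stable: the balanced ones for which a certain spectral gap never closes. On strongly convex losses, one explicit method with a single momentum buffer attains the minimum at every nondegenerate orbit, and all of its bounded trajectories approach the critical set of the coupling. Without convexity, no bounded number of buffers suffices, already in dimension five.
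\end{abstract}

\section{Introduction}
\label{sec:intro}

At the edge of stability, the iterates of an optimizer alternate between the two sides of a valley \citep{cohen2021gradient}. The exactly alternating solutions have a variational description. \citet{litman2026origin} showed for gradient descent, and \citet{regis2026variational} for heavy ball and Nesterov momentum, that they are the critical points of the edge coupling
\begin{equation}
\A(w,w') = L(w)+L(w')-\frac{\kappa}{2}\|w-w'\|^2 ,
\label{eq:coupling}
\end{equation}
where $L:\R^d\to\R$ is the loss and $2\kappa$ is the optimizer's sharpness threshold. Regis also proved that at a linearly stable heavy-ball orbit, the Hessian of $\A$ is \textit{balanced}: it has $d$ positive and $d$ negative eigenvalues.

The functional $\A$ retains only one number from the optimizer. Many optimizers share that number. They have the same orbits, yet they disagree about which ones are stable, and some balanced orbits are unstable for heavy ball at every momentum coefficient (\cref{app:example}). So what does the inertia of $\nabla^2\A$ measure? Could another momentum scheme stabilize an unbalanced orbit? Can every balanced orbit be stabilized by some scheme?

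We show that the inertia measures the instability that no linear momentum method can remove. If $\nabla^2\A$ has $n_+$ positive and $n_-$ negative eigenvalues at a generic orbit, then
\begin{equation}
\min_{\text{methods with threshold }2\kappa}\ \bigl(\text{unstable dimension of the orbit}\bigr)=\frac{|n_+-n_-|}{2}.
\label{eq:main}
\end{equation}
In particular, when a generic balanced orbit is unstable, even through complex or negative multipliers, a change of optimizer restores its stability without moving the orbit or the threshold. We also identify the exceptional balanced orbits, and we show that convexity makes a large difference to the memory that is needed.

\subsection{Contributions}

We prove the following:
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=2pt]
\item A lower bound on the number of real unstable multipliers, valid for every linear momentum method with the given threshold (\cref{sec:lower}).
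\item A construction that generically attains this bound, and a necessary and sufficient condition for an arbitrary orbit to be stabilizable (\cref{sec:necessary,sec:path,sec:thin}).
\item A method with one momentum buffer that attains the bound on strongly convex losses and has a global Lyapunov function (\cref{sec:convex}).
\item Open sets of stabilizable orbits in dimension five that need arbitrarily many buffers (\cref{sec:elliptic}).
\end{itemize}

\section{Related Work}
\label{sec:related}

\textbf{Edge of stability.} The closest work is that of \citet{regis2026variational}. Our family $S(\nu)$ is his, and our lower bound extends his continuation of its inertia. He obtains a necessary condition for one method. \citet{regis2026unifying} describe the edge of stability as descent--ascent on $\A$, and state a necessary and sufficient stability condition for gradient descent when the loss has the same Hessian at both points of the orbit. Stable two-period orbits of gradient descent have been found near their bifurcation or for structured losses \citep{chen2023beyond,gan2026bifurcation,macdonald2026dynamics}. \citet{itin2026physics} gives an exact criterion for the symmetric orbits that nonlinear momentum updates create on a scalar quadratic. \citet{lee2026road} study the optimizer's role at the edge by treating it as a filter on the gradients, a viewpoint also used by \citet{lessard2016analysis}. We know of no earlier work that fixes a critical point of $\A$ and determines the best stability attainable over the optimizers that share it.

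\textbf{Index and stability.} Relations between the multipliers of an orbit and the Hessian of an action are classical in conservative mechanics \citep{mackay1983linear,bolotin2010hill}. Counting eigenvalues through the crossings of eigenvalue curves is surveyed by \citet{kollar2014graphical}. Our genericity statement is an instance of the no-crossing rule of \citet{vonneumann1929}.

\textbf{Control.} Stabilizing an orbit without displacing it is the aim of delayed feedback \citep{pyragas1992}. Known obstructions there include the parity of the number of real multipliers above one \citep{ushio1996} and, for Pyragas feedback with scalar gain, the presence of any such multiplier \citep{dewolff2021geometric}. Ours is a signed count, made possible by the symmetry of Hessians. We borrow two ideas from this field: stabilizability may be decided on the real axis \citep{youla1974}, and controllers can be designed as maps of the disc that omit a prescribed set \citep{khargonekar1985}.

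\textbf{Min--max optimization.} Descent--ascent with separated time scales stabilizes strict local minimax points \citep{jin2020local,fiez2020gradient}, and negative momentum can improve game dynamics \citep{gidel2019negative}. \Cref{sec:convex} uses both ideas, with a tracking estimate in the style of \citet{lin2020gradient}. A general balanced saddle need not be a local minimax or maximin point in the midpoint and half-displacement of the orbit, so \cref{sec:index} requires a different construction.

\section{Optimizers That Share an Edge Coupling}
\label{sec:methods}

We first define the class of optimizers, and then encode each one by a scalar function. Throughout, $L$ is $C^2$ and $\Db$ is the closed unit disc.

\subsection{Admissible Methods}

A \textit{linear method of order $k$} is a recurrence with real scalar coefficients,
\begin{equation}
\sum_{j=0}^{k}p_j\,w_{t+j}+\sum_{j=0}^{k-1}q_j\,\nabla L(w_{t+j})=0,\qquad p_k=1 .
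\label{eq:method}
\end{equation}
It can be run by storing the weights and $k-1$ buffers. Write $p(z)=\sum p_jz^j$ and $q(z)=\sum q_jz^j$. On a scalar quadratic of curvature $h$, the characteristic polynomial is $p+hq$. We call the method \textit{admissible}, with threshold $2\kappa$, if
\begin{equation}
p(1)=0,\qquad (p+2\kappa q)(-1)=0,\qquad p+hq\neq0\ \text{ on } |z|\ge1\ \text{ for all } h\in(0,2\kappa).
\label{eq:admissible}
\end{equation}
Such a method converges on quadratics with curvature in $(0,2\kappa)$ and loses stability at $2\kappa$ by period doubling.

Heavy ball has $p=(z-1)(z-\beta)$ and $q=\eta z$. It is admissible for $|\beta|<1$, with $\kappa=(1+\beta)/\eta$. Nesterov momentum in look-ahead coordinates has the same $p$ and $q=\eta((1+\beta)z-\beta)$. It is admissible for $0\le\beta<1$, with $\kappa=(1+\beta)/(\eta(1+2\beta))$.

All admissible methods have the same two-periodic solutions. Indeed, let $w_t=\bar w+(-1)^t\delta$ have gradients $\bar\xi+(-1)^t\tilde\xi$. Then \cref{eq:method} reads
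\[
q(1)\,\bar\xi=0,\qquad q(-1)\,(\tilde\xi-2\kappa\delta)=0 .
\]
Since \cref{eq:admissible} forces $q(\pm1)\ne0$, this says that $\nabla\A(\bar w+\delta,\bar w-\delta)=0$. We call any critical point $(w,w')$ of $\A$ an \textit{orbit}, allowing $w=w'$.

The \textit{multipliers} of an orbit are the eigenvalues of the Jacobian $M$ of the two-step map on the state $(w_t,\dots,w_{t+k-1})$. Its \textit{unstable dimension} is the number of multipliers with $|\lambda|\ge1$, counted with algebraic multiplicity. The orbit is \textit{stable} if this number is zero.

These notions depend on the loss only through $H=\nabla^2L(w)$ and $H'=\nabla^2L(w')$. Every pair of symmetric matrices occurs, since one can glue two quadratics with the required gradients near two distinct points.

\subsection{The Symbol}

The \textit{symbol} of an admissible method is the rational function
\begin{equation}
g(\zeta)=\frac{\kappa\,q(z)}{r(z)},\qquad r=p+\kappa q,\qquad z=1/\zeta .
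\end{equation}
Gradient descent has $g(\zeta)=\zeta$. Dividing $L$ by $\kappa$ and multiplying $q$ by $\kappa$ changes neither the iterates nor the symbol. \textit{We take $\kappa=1$ in the rest of this section and in all proofs outside \cref{sec:convex}.}

\begin{lemma}
\label{lem:symbol}
A real rational function $g$ is the symbol of an admissible method if and only if it has no pole in $\Db$, satisfies $g(0)=0$ and $g(\pm1)=\pm1$, and takes no value in $\R\setminus[-1,1]$ on $\Db$.
\end{lemma}

\begin{proof}
The identity $p+hq=r\,(1+(h-1)g)$ translates \cref{eq:admissible} into these conditions, and $g(0)=0$ expresses $\deg q<\deg r$. Given $g$, write $g(1/z)=q/r$ in lowest terms with $r$ monic, and set $p=r-q$.
\end{proof}

\subsection{Multipliers}

Define the $2d\times2d$ matrices
\[
K=\begin{pmatrix}H-I&0\\0&H'-I\end{pmatrix},\qquad
J=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad
\Pi_\pm=\tfrac12(I\pm J).
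\]
Since $J^2=I$, we have $g(\zeta J)=g(\zeta)\Pi_++g(-\zeta)\Pi_-$. Set
\begin{equation}
\chi_g(\zeta)=\det\bigl(I+g(\zeta J)K\bigr).
\end{equation}
Then $\chi_g(0)=1$. Conjugation by $\diag(I,-I)$ fixes $K$ and negates $J$, so $\chi_g$ is even.

\begin{lemma}
\label{lem:char}
The multipliers with $|\lambda|\ge1$ are the numbers $\lambda=\zeta^{-2}$, where $\pm\zeta$ runs over the pairs of zeros of $\chi_g$ in $\Db$. The algebraic multiplicity of $\lambda$ is the order of the zero at $\zeta$.
\end{lemma}

The proof is a companion-matrix computation, given in \cref{app:char}.

\section{The Index Theorem}
\label{sec:index}

\subsection{The Middle Gap}

Following \citet{regis2026variational}, we place the Hessian $S=\nabla^2\A(w,w')$ in the family
\begin{equation}
S(\nu)=\begin{pmatrix}H-\kappa I&\nu I\\ \nu I&H'-\kappa I\end{pmatrix},\qquad \nu\ge\kappa,
\end{equation}
so that $S=S(\kappa)$. Write $\In(S)=(n_+,n_-,n_0)$ for the numbers of positive, negative and zero eigenvalues of $S$. Let $s_1(\nu)\le\dots\le s_{2d}(\nu)$ be the eigenvalues of $S(\nu)$. The \textit{middle gap} is the interval $(s_d(\nu),s_{d+1}(\nu))$. We call the orbit \textit{gapped} if this interval is nonempty for every $\nu\ge\kappa$.

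\begin{theorem}
\label{thm:index}
Consider an orbit with Hessian pair $(H,H')$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item Under every admissible method, the orbit has at least $\max(n_+,n_-)-d$ multipliers in $(1,\infty)$.
\item If $n_0=0$ and the orbit is gapped, some admissible method gives it unstable dimension exactly $|n_+-d|$.
\item The orbit is stable under some admissible method if and only if it is balanced and gapped.
\item The gapped pairs with $n_0=0$ form an open set of full measure among pairs of symmetric matrices.
\end{enumerate}
\end{theorem}

Parts (a), (b) and (d) give \cref{eq:main}. Part (d) is a dimension count, which we defer to \cref{app:generic}.

The gap enters because every optimizer draws a curve in the plane of the eigenvalue graphs $s_j(\nu)$. With $\kappa=1$ we have $S(\nu)=K+\nu J$. Define
\begin{equation}
\nu(\zeta)=\frac12\Bigl(\frac1{g(\zeta)}-\frac1{g(-\zeta)}\Bigr),\qquad
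e(\zeta)=-\frac12\Bigl(\frac1{g(\zeta)}+\frac1{g(-\zeta)}\Bigr).
\label{eq:curve}
\end{equation}
Wherever $g(\zeta)g(-\zeta)\ne0$, we have $g(\zeta J)^{-1}=\nu J-eI$, and hence
\begin{equation}
\chi_g(\zeta)=\bigl(g(\zeta)g(-\zeta)\bigr)^d\,\det\bigl(S(\nu(\zeta))-e(\zeta)I\bigr).
\label{eq:factor}
\end{equation}
As $\zeta$ decreases from $1$, the curve $(\nu,e)$ leaves the point $(1,0)$. Each meeting with an eigenvalue graph produces a real unstable multiplier. Heavy ball has an odd symbol, so it follows the line $e=0$, which is the path in Regis's argument. Other methods can bend.

\subsection{The Lower Bound}
\label{sec:lower}

We prove part (a). The curve may pass through infinity, so we work with the bordered matrix
\[
\Xi(\zeta)=\begin{pmatrix}K&I\\I&-g(\zeta J)\end{pmatrix},\qquad 0\le\zeta\le1,
\]
which is real, symmetric and continuous in $\zeta$. Its kernel is isomorphic to that of $I+g(\zeta J)K$. The dimension of this kernel is at most the order of vanishing of $\chi_g$ at $\zeta$.

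The matrix $\Xi(0)$ is invertible, and its quadratic form vanishes on a subspace of half the dimension. Therefore $\In\Xi(0)=(2d,2d,0)$. At $\zeta=1$, the lower right block is $-J$ and its Schur complement is $K+J=S$. Therefore
\[
\In\Xi(1)=(d+n_+,\,d+n_-,\,n_0).
\]
For $\zeta$ just below $1$, it follows that $\Xi(\zeta)$ has at least $d+\max(n_+,n_-)$ eigenvalues of one sign. The number of eigenvalues of that sign changes only across the finitely many zeros of $\chi_g$, each time by at most the dimension of the kernel. So $\chi_g$ has at least $\max(n_+,n_-)-d$ zeros in $(0,1)$, with multiplicity. \Cref{lem:char} gives (a).

\subsection{The Gap Is Necessary}
\label{sec:necessary}

Suppose that the orbit is stable under a method with symbol $g$. Then $\chi_g$ has no zero in $[0,1]$. Since $\chi_g(1)=(-1)^d\det S$, we have $n_0=0$, and (a) shows that the orbit is balanced.

Let $\zeta_0\in[0,1)$ be the largest zero of $g(\zeta)g(-\zeta)$ in $[0,1]$. On $(\zeta_0,1]$ we have $g(\zeta)>0>g(-\zeta)$. Hence $\nu(\zeta)$ is continuous there, equals $1$ at $\zeta=1$, and tends to $+\infty$ as $\zeta\downarrow\zeta_0$. By \cref{eq:factor}, $S(\nu)-eI$ stays invertible on this interval, so it stays balanced. In other words,
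\begin{equation}
s_d(\nu(\zeta))<e(\zeta)<s_{d+1}(\nu(\zeta))\qquad\text{for }\zeta_0<\zeta\le1 .
\label{eq:corridor}
\end{equation}
Since $\nu(\zeta)$ takes every value in $[1,\infty)$, the orbit is gapped. This proves the ``only if'' part of (c). The ``if'' part is a special case of (b), to which we now turn.

\subsection{Steering Through the Gap}
\label{sec:path}

Assume that $n_0=0$ and that the orbit is gapped. We first build a rational function that behaves correctly on the real interval $[-1,1]$.

Replacing $K$ by $-K$ turns $S(\nu)$ into a conjugate of $-S(\nu)$. Replacing $g(\zeta)$ by $-g(-\zeta)$ preserves admissibility. Doing both leaves $\chi_g$ unchanged, so we may assume that $\iota\coloneqq n_+-d\ge0$.

\begin{lemma}
\label{lem:path}
There are numbers $\nu_1>1$ and $c_0<1$ and a real polynomial $E$ such that $\ell(\nu)=E(\nu^{-2})$ and $N(\nu)=S(\nu)-\ell(\nu)I$ satisfy:
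\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item $|\ell(\nu)|\le c_0(\nu-1)$ for all $\nu\ge1$;
\item $N'(\nu)$ is negative definite on $\ker N(\nu)$ for $1\le\nu\le\nu_1$;
\item $\ell(\nu)$ lies in the middle gap for all $\nu\ge\nu_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Begin with the line $\ell(\nu)=\nu-1$, for which $N(\nu)=S-2(\nu-1)\Pi_-$. If $N(\nu)u=0$ and $\Pi_-u=0$, then $Su=0$, so $u=0$. Thus $N'=-2\Pi_-$ is negative definite on $\ker N(\nu)$ for every $\nu$.

The sets $\{\nu:\nu-1<s_{d+1}(\nu)\}$ and $\{\nu:\nu-1>s_d(\nu)\}$ are open in $[1,\infty)$, and they cover it because the orbit is gapped. The first contains $1$, since $n_+\ge d$. The second contains all large $\nu$, since $N(\nu)$ is then negative definite on the range of $\Pi_-$. By connectedness they intersect, so the line lies in the middle gap at some $\nu_1>1$.

Property (ii) survives $C^1$-small changes of $\ell$, by compactness of $[1,\nu_1]$ and of the unit sphere. We can therefore lower the slope to some $c\in(0,1)$ while keeping (ii) and keeping $\ell(\nu_1)$ in the gap.

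For $\nu\ge\nu_1$, consider the interval
\[
\mathcal I(\nu)=\bigl(s_d(\nu),s_{d+1}(\nu)\bigr)\cap(1-\nu,\ \nu-1).
\]
Each $s_j$ is $1$-Lipschitz, so the inequalities $s_d(\nu)<\nu-1$ and $s_{d+1}(\nu)>1-\nu$ propagate from $\nu_1$ to all larger $\nu$. Thus $\mathcal I(\nu)$ is nonempty. Its endpoints are continuous and tend to $\pm\infty$. A partition of unity now extends the line $c(\nu-1)$ from $[1,\nu_1]$ to a smooth function $\ell$ that lies in $\mathcal I(\nu)$ for $\nu\ge\nu_1$ and vanishes for large $\nu$.

This function satisfies (i)--(iii) for some $c_0<1$. It has the form $E(\nu^{-2})$ with $E\in C^1[0,1]$ and $E(1)=0$. Perturb $E$ by a function that vanishes at $1$ and has $C^1$ norm at most $\eps$. Then $\ell$ changes by at most $\eps\min\{1,2(\nu-1)\}$ and $\ell'$ by at most $2\eps$. For small $\eps$, all three properties persist with a slightly larger $c_0$. By the Weierstrass theorem, we may take $E$ to be a polynomial.
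\end{proof}

Suppose that $N(\nu_*)$ has a kernel of dimension $m>0$. The Schur complement of $N(\nu)$ onto this kernel is $(\nu-\nu_*)N'(\nu_*)|_{\ker}+O((\nu-\nu_*)^2)$. By (ii), $\det N$ vanishes to order exactly $m$, and the number of positive eigenvalues drops by $m$. That number starts at $d+\iota$ and equals $d$ from $\nu_1$ onward. So $\det N$ has exactly $\iota$ zeros in $[1,\infty)$, with multiplicity.

Now define
\begin{equation}
g_0(x)=\frac{x}{1-xE(x^2)},\qquad\text{so that}\qquad \frac1{g_0(\pm1/\nu)}=\pm\nu-\ell(\nu).
\end{equation}
By (i), $g_0$ has no pole in $[-1,1]$, and it fixes $0$ and $\pm1$. The algebraic identity in \cref{eq:factor} applies to $g_0$ and shows that $\chi_{g_0}$ has exactly $\iota$ pairs of zeros in $[-1,1]$. Finally, define a rational function $\rho$ by
\begin{equation}
\frac{1-g_0(x)}{1+g_0(x)}=\frac{1-x}{1+x}\,\rho(x).
\label{eq:cayley}
\end{equation}
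For $\nu>1$, direct substitution gives
\[
\rho(1/\nu)=\frac{1-\ell(\nu)/(\nu-1)}{1-\ell(\nu)/(\nu+1)},\qquad
\rho(-1/\nu)=\frac{1+\ell(\nu)/(\nu+1)}{1+\ell(\nu)/(\nu-1)} .
\]
By (i), these values are bounded above and below by positive constants. So $\rho$ is finite and positive on all of $[-1,1]$.

\subsection{Removing the Other Multipliers}
\label{sec:thin}

Off the real axis, $g_0$ may have poles and $\chi_{g_0}$ may have zeros. We avoid both by squeezing the disc toward its real diameter.

\begin{lemma}
\label{lem:thin}
For every $\eps>0$ there is an odd real rational function $f$ with $f(1)=1$ and $f'>0$ on $[-1,1]$, such that on $\Db$ we have $|f|\le1$ and $|\operatorname{Im}f|<\eps$, and $f(\zeta)$ is real only when $\zeta$ is real.
\end{lemma}

\begin{proof}
For $0\le t<1$, let
\[
f_t(\zeta)=\frac{(1-t^2)\,\zeta}{1-t^2\zeta^2},\qquad\text{so that}\qquad
\operatorname{Im}f_t(\zeta)=\frac{(1-t^2)(1+t^2|\zeta|^2)}{|1-t^2\zeta^2|^2}\,\operatorname{Im}\zeta .
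\]
Every finite convex combination of the $f_t$ has all the required properties, except possibly the bound on $\operatorname{Im}f$. Averaging over $[0,\tau]$ with density proportional to $1/(1-t^2)$ gives
\[
\frac1{\artanh\tau}\int_0^\tau\frac{f_t(\zeta)}{1-t^2}\,dt=\frac{\artanh(\tau\zeta)}{\artanh\tau}.
\]
On $\Db$, the imaginary part of this function is at most $\pi/(4\artanh\tau)$ in absolute value. Choose $\tau<1$ so that this is below $\eps/2$, and approximate the average uniformly on $\Db$ by a finite convex combination.
\end{proof}

Choose $\eps$ so small that on $\Omega=\{x\in\Db:|\operatorname{Im}x|<\eps\}$, the functions $g_0$ and $\rho$ have no poles, $\operatorname{Re}\rho>0$, and $\chi_{g_0}$ has only real zeros. The last requirement can be met because $\chi_{g_0}$ is rational and not identically zero. Take $f$ from \cref{lem:thin} and set
\begin{equation}
g=g_0\circ f .
\end{equation}

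This function has no pole in $\Db$ and fixes $0$ and $\pm1$. Suppose that $g_0(x)\in\R\setminus[-1,1]$ for some $x\in\Omega$. Then $x\ne\pm1$, and the left side of \cref{eq:cayley} is negative. But the two factors on the right have arguments in $[-\frac\pi2,\frac\pi2]$ and $(-\frac\pi2,\frac\pi2)$, a contradiction. By \cref{lem:symbol}, $g$ is the symbol of an admissible method.

Since $f$ is odd, $g(\zeta J)=g_0(f(\zeta)J)$, and therefore $\chi_g=\chi_{g_0}\circ f$. Every zero of $\chi_g$ in $\Db$ is thus real. On $[-1,1]$ the map $f$ is a diffeomorphism onto $[-1,1]$, so $\chi_g$ has exactly $\iota$ pairs of zeros in $\Db$. By \cref{lem:char}, the unstable dimension is $\iota$. This proves (b) and completes (c).

\paragraph{Several orbits.} One admissible method stabilizes each of finitely many orbits if and only if all of them are balanced and their middle gaps have a common point at every $\nu\ge\kappa$. Necessity follows from \cref{eq:corridor}, because the curve depends only on the method. Sufficiency follows by applying (c) to the direct sum of the Hessian pairs.

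\section{Memory}
\label{sec:memory}

The construction above gives no control over the order of the method. We now show that order two suffices for strongly convex losses, and that no fixed order suffices in general.

\subsection{Strongly Convex Losses}
\label{sec:convex}

Fix curvature bounds $0<\mu\le\Lambda$ and a step size $0<\alpha<\min(1/\Lambda,1/\kappa)$. Choose $c$ and $\eps>0$ with
\begin{equation}
c=\frac12\Bigl(\frac1\kappa-\alpha\Bigr),\qquad
\frac1\eps\ge1+\frac{(1+2\Lambda/\mu)^2+c^2\Lambda^2}{\alpha\mu}.
\label{eq:parameters}
\end{equation}
Split the weights as $w_t=x_t+y_t$, and update the two parts by
\begin{equation}
x_{t+1}=x_t-\alpha\nabla L(w_t),\qquad
y_{t+1}=-(1-\eps)\,y_t-\eps c\,\nabla L(w_t).
\label{eq:two-buffer}
\end{equation}
The first part descends. The second alternates in sign with a slowly changing amplitude.

\begin{theorem}
\label{thm:convex}
The method in \cref{eq:two-buffer} is admissible of order two. In every dimension, and for every loss with $\mu I\preceq\nabla^2L\preceq\Lambda I$, the following hold.
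\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item Every bounded trajectory satisfies $\sum_t\|\nabla\A(w_t,w_{t+1})\|^2<\infty$. If the critical points of $\A$ are isolated, then $(w_{2t},w_{2t+1})$ converges to one of them.
\item Every orbit with $n_0=0$ has unstable dimension $n_+-d$. This is the number of eigenvalues of the harmonic mean $2(H^{-1}+H'^{-1})^{-1}$ that exceed $2\kappa$.
\end{enumerate}
\end{theorem}

Here $\Lambda$ may exceed the threshold by any factor. Together with \cref{thm:index}, part (b) shows that an orbit of a strongly convex loss can be stabilized exactly when the harmonic mean of its two Hessians lies strictly below the threshold.

\begin{proof}
\textit{Admissibility.} The states $(x_t,y_t)$ and $(w_t,w_{t+1})$ are related by a $C^1$ diffeomorphism, and $w_t$ satisfies \cref{eq:method} with
\[
p=(z-1)(z+1-\eps),\qquad q=\alpha(z+1-\eps)+\eps c\,(z-1).
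\]
For $h>0$, the quadratic $p+hq$ is positive at $z=1$ and negative at $z=\eps-1$. At $z=-1$ it equals $\eps(2-h/\kappa)$. This gives \cref{eq:admissible}.

\textit{A Lyapunov function.} To cover the linearized dynamics as well, we allow a loss $L_+$ at even times and a loss $L_-$ at odd times, both within the curvature bounds. Put $\sigma_t=(-1)^t$, $u_t=\sigma_ty_t$ and $\xi_t=\nabla L_{\sigma_t}(w_t)$. Then
\begin{equation}
\Delta_t\coloneqq u_{t+1}-u_t=\eps\,(c\,\sigma_t\xi_t-u_t).
\label{eq:slow}
\end{equation}
With a star denoting the convex conjugate, define
\[
\Gamma(v)=L_+^*(v)+L_-^*(-v)-\frac\alpha2\|v\|^2,\qquad
\Phi(u)=\frac c2\,\Gamma^*(2u)-\frac12\|u\|^2 .
\]
Since $\nabla^2\Gamma\succeq(2/\Lambda-\alpha)I\succeq I/\Lambda$, the map $v(u)=\nabla\Gamma^*(2u)$ is $2\Lambda$-Lipschitz. Moreover $\nabla\Phi(u)=c\,v(u)-u$ and $\nabla^2\Phi\succeq-I$. For $\sigma=\pm1$, set
\[
X_\sigma(u)=\nabla L_\sigma^*(\sigma v(u))-\sigma u .
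\]
These maps are Lipschitz with constant $C=1+2\Lambda/\mu$. Their definition and the equation $\nabla\Gamma(v(u))=2u$ give
\[
\nabla L_\sigma\bigl(X_\sigma(u)+\sigma u\bigr)=\sigma v(u),\qquad X_+(u)-X_-(u)=\alpha v(u).
\]
So the map $x\mapsto x-\alpha\nabla L_\sigma(x+\sigma u)$ sends $X_\sigma(u)$ to $X_{-\sigma}(u)$. It is a contraction with factor $1-\theta$, where $\theta=\alpha\mu$. The tracking error $a_t=x_t-X_{\sigma_t}(u_t)$ therefore satisfies
\begin{equation}
\|a_{t+1}\|\le(1-\theta)\|a_t\|+C\|\Delta_t\|,\qquad \|\sigma_t\xi_t-v(u_t)\|\le\Lambda\|a_t\| .
\label{eq:tracking}
\end{equation}
By \cref{eq:slow}, the second bound gives $\|\nabla\Phi(u_t)-\Delta_t/\eps\|\le c\Lambda\|a_t\|$. We obtain
\begin{align*}
\|a_{t+1}\|^2&\le(1-\theta)\|a_t\|^2+\frac{C^2}{\theta}\|\Delta_t\|^2,\\
\Phi(u_{t+1})-\Phi(u_t)&\ge\Bigl(\frac1\eps-\frac12\Bigr)\|\Delta_t\|^2-c\Lambda\|a_t\|\,\|\Delta_t\| .
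\end{align*}
Let $V_t=\Phi(u_t)-\|a_t\|^2$. Young's inequality and \cref{eq:parameters} yield
\begin{equation}
V_{t+1}-V_t\ge\frac\theta2\|a_t\|^2+\frac12\|\Delta_t\|^2 .
\label{eq:lyapunov}
\end{equation}

\textit{Part (a).} Take $L_\pm=L$. If $w_t$ is bounded, then so are $\xi_t$, $y_t$, $x_t$ and $V_t$. Thus $a_t$ and $\Delta_t$ are square-summable. Write $\approx$ for equality up to a square-summable sequence. \Cref{eq:slow,eq:tracking} give $y_t\approx c\,\xi_t$ and $\xi_{t+1}\approx-\xi_t$. Hence
\[
w_t-w_{t+1}=\alpha\xi_t+y_t-y_{t+1}\approx(\alpha+2c)\,\xi_t=\xi_t/\kappa .
\]
It follows that $\nabla\A(w_t,w_{t+1})\approx0$ and $w_{t+2}\approx w_t$. The limit set of $(w_{2t},w_{2t+1})$ is therefore connected and consists of critical points, which proves (a).

\textit{Part (b).} Let $R=H^{-1}+H'^{-1}$. The matrix
\[
\begin{pmatrix}H&0&I\\0&H'&-I\\I&-I&\kappa^{-1}I\end{pmatrix}
\]
has Schur complement $S$ with respect to its last block, and $\kappa^{-1}I-R$ with respect to its first two. Therefore
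\begin{equation}
\In(S)=(d,0,0)+\In(\kappa^{-1}I-R),
\label{eq:harmonic}
\end{equation}
which proves the statement about the harmonic mean.

The linearized dynamics is the case where $L_\pm$ are the quadratic forms with Hessians $H$ and $H'$. Then $\nabla^2\Phi=(R-\alpha I)^{-1}(\kappa^{-1}I-R)$. By \cref{eq:harmonic}, this matrix is invertible and has $n_+-d$ positive eigenvalues. So $V_0$, viewed as a quadratic form $V$ in the initial state, has $n_+-d$ positive eigenvalues too.

If $a_0=\Delta_0=0$, then $\nabla\Phi(u_0)=0$ and the state is zero. Hence \cref{eq:lyapunov} shows that $V\circ M-V$ is positive definite. Evaluating its Hermitian extension on an eigenvector excludes multipliers of modulus one. Iterating forward shows that $V$ is negative definite on the contracting subspace of $M$. Iterating backward shows that it is positive definite on the expanding subspace. The latter thus has dimension $n_+-d$.
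\end{proof}

\subsection{General Losses}
\label{sec:elliptic}

By \cref{eq:corridor}, a stabilizing method must run a rational curve through the middle gap. We make the gap a narrow strip around an elliptic curve, which rational curves of bounded degree cannot follow.

\begin{theorem}
\label{thm:memory}
Let $d\ge5$. For every $k$ there is a nonempty open set of Hessian pairs, each of which is stable under some admissible method and under none of order at most $k$.
\end{theorem}

\begin{proof}
\textit{The strip.} Let $Q=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $Q'=\left(\begin{smallmatrix}0&2\\2&0\end{smallmatrix}\right)$. The eigenvalues $\omega$ of $\left(\begin{smallmatrix}Q&\nu I\\ \nu I&Q'\end{smallmatrix}\right)$ are the solutions of
\begin{equation}
(\omega^2-\nu^2)^2=5\omega^2-4,
\label{eq:elliptic}
\end{equation}
namely $\omega^2=\nu^2+\frac52\pm(5\nu^2+\frac94)^{1/2}$. Denote them by $\pm\omega_1(\nu)$ and $\pm\omega_2(\nu)$. For $1\le\nu\le2$ we have $0<\omega_1<\omega_2\le4$. Put $b=\omega_1(1)$ and, for $d=5$,
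\[
H_\eps=(1-b)I+\diag(Q-\eps I,\,Q+\eps I,\,7),\qquad
H'_\eps=(1-b)I+\diag(Q'-\eps I,\,Q'+\eps I,\,7).
\]
The eigenvalues of $S(\nu)+bI$ are $\pm\omega_1\pm\eps$, $\pm\omega_2\pm\eps$ and $7\pm\nu$. For small $\eps$ and $1\le\nu\le2$, the middle gap thus has endpoints $\omega_1(\nu)-b\pm\eps$. For $d>5$, append an identity block to both matrices. This adds equally many eigenvalues $\nu$ and $-\nu$, and leaves the gap unchanged because $|\omega_1(\nu)-b|\le\nu-1$.

Let $\mathcal U_\eps$ be the set of gapped pairs with $\|H-H_\eps\|<\eps/2$ and $\|H'-H'_\eps\|<\eps/2$. It is open and nonempty (\cref{app:generic}). By Weyl's inequality its members are balanced, so they can be stabilized. For $1\le\nu\le2$, their middle gaps lie within $2\eps$ of $\omega_1(\nu)-b$. We claim that $\mathcal U_\eps$ is the required set once $\eps$ is small enough.

Suppose not. Then for a sequence $\eps_j\to0$, some member of $\mathcal U_{\eps_j}$ is stable under a method of order at most $k$. Its functions $\nu_j,e_j$ from \cref{eq:curve} are rational of degree at most $2k$. By \cref{sec:necessary}, there is a real interval $I_j$ along which $\nu_j$ runs continuously from $\infty$ to $1$, and
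\begin{equation}
|e_j(\zeta)+b-\omega_1(\nu_j(\zeta))|<2\eps_j\qquad\text{whenever }\zeta\in I_j\text{ and }\nu_j(\zeta)\in[1,2].
\label{eq:close}
\end{equation}

\textit{Passing to a limit.} The critical values of $\nu_j$, together with $\nu_j(\infty)$, number fewer than $4k$. Fix $4k$ disjoint open discs whose diameters lie in $(1,2)$. Along a subsequence, one of them avoids all these values. Call it $B$, with center $\nu_*$ and radius $\varrho$.

Choose $\zeta_j\in I_j$ with $\nu_j(\zeta_j)=\nu_*$. There is a univalent inverse branch $\psi_j:B\to\C$ of $\nu_j$ with $\psi_j(\nu_*)=\zeta_j$, and $c_j=\psi_j'(\nu_*)$ is real and nonzero. By Koebe's one-quarter theorem, $\psi_j(B)$ contains the disc of radius $\varrho|c_j|/4$ about $\zeta_j$. Define
\[
\tilde\nu_j(x)=\nu_j(\zeta_j+c_jx),\qquad \tilde\omega_j(x)=e_j(\zeta_j+c_jx)+b .
\]
Then $\tilde\nu_j$ maps the disc $|x|<\varrho/4$ into $B$, and $\tilde\nu_j'(0)=1$. By Montel's theorem, a subsequence converges locally uniformly to a nonconstant function $\tilde\nu$.

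For real $x$ in this disc, $\zeta_j+c_jx$ stays in $I_j$, because the values of $\nu_j$ at the ends of $I_j$ lie outside $B$. So \cref{eq:close} shows that $\tilde\omega_j\to\tilde\omega\coloneqq\omega_1\circ\tilde\nu$ on $(-\varrho/4,\varrho/4)$.

Both limits are rational. To see this, write $\tilde\omega_j=P_j/D_j$ with polynomials of degree at most $2k$ whose joint coefficient vector has norm one. A subsequence converges to a nonzero pair $(P,D)$ with $P=\tilde\omega D$ on the interval, and this forces $D\not\equiv0$. The same argument applies to $\tilde\nu$. We have thus found a nonconstant solution $(\tilde\nu,\tilde\omega)$ of \cref{eq:elliptic} in rational functions.

\textit{The contradiction.} In the variables $X=\tilde\omega+\tilde\nu$ and $W=\tilde\omega-\tilde\nu$, \cref{eq:elliptic} becomes
\begin{equation}
(4X^2-5)W^2-10XW+16-5X^2=0 .
\label{eq:biquadratic}
\end{equation}
Setting $2Y=(4X^2-5)W-5X$, we get
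\[
Y^2=5X^4-16X^2+20 .
\]
The quartic has four distinct roots, so this curve has genus one. By L\"uroth's theorem it has no nonconstant parametrization by rational functions. Hence $X$ is constant. The numbers $4X^2-5$ and $10X$ cannot both vanish, so \cref{eq:biquadratic} makes $W$ constant too. Then $\tilde\nu$ is constant, a contradiction.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The edge coupling is shared by a whole class of optimizers, and its inertia describes that class. At a generic orbit, it counts the unstable directions that remain after the best choice of linear momentum. Balance is necessary for stability under every method in the class, and it is sufficient for some method unless the middle gap closes. These results concern stability only, and we make no claim that the stabilizing methods converge quickly.

\paragraph{Future work.} We do not know how fast the required order grows as the gap narrows, or the least dimension in which it is unbounded. Step-size schedules and adaptive methods lie outside the class treated here.

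\appendix
\crefalias{section}{appendix}
\crefalias{subsection}{appendix}

\section{A Worked Example}
\label{app:example}

One family in dimension two shows both sides of the criterion. Take $\kappa=1$, so that the threshold is $2$, and let
\[
H=\begin{pmatrix}-1&\tau\\ \tau&3\end{pmatrix},\qquad
H'=\begin{pmatrix}-1&-\tau\\ -\tau&3\end{pmatrix}.
\]
Each Hessian has one negative eigenvalue and one above the threshold. In midpoint and half-displacement coordinates, $S(\nu)$ splits into two $2\times2$ blocks, with eigenvalues
\[
\pm\sqrt{(\nu-2)^2+\tau^2}\qquad\text{and}\qquad\pm\sqrt{(\nu+2)^2+\tau^2}.
\]
The orbit is balanced for every $\tau$. At $\tau=0$ the gap closes at $\nu=2$, so no admissible method stabilizes it. For every $\tau\ne0$, some admissible method does.

Heavy ball never does. For an odd symbol, \cref{eq:factor} shows that the zeros of $\chi_g$ are the solutions of $1/g=\pm2\pm i\tau$. Heavy ball has $1/g=(z+\beta/z)/(1+\beta)$, which maps the unit circle to an ellipse whose real parts lie in $[-1,1]$. The point $2+i\tau$ is outside this ellipse. By the argument principle, one of its two preimages has $|z|>1$.

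For $\tau=2$, an explicit stabilizing method of order three has symbol
\[
g(\zeta)=\frac\zeta4+\frac34\cdot\frac{\eps\,\zeta}{1-(1-\eps)\zeta^2}.
\]
It is admissible because it is a convex combination of the functions $f_t$. The equation $1/g=2+2i$ becomes
\[
(z^2-1+\eps)\bigl((1-i)z-1\bigr)=3\eps z^2 .
\]
At $\eps=0$ its roots are $(1+i)/2$ and $\pm1$. Expanding around them gives the multipliers $\lambda=z^2$:
\[
\frac i2+O(\eps),\qquad 1-(1-3i)\,\eps+O(\eps^2),\qquad 1-\frac{11+3i}{5}\,\eps+O(\eps^2).
\]
The other three multipliers are their conjugates. For small $\eps>0$, all six lie inside the unit circle.

\section{Deferred Proofs}

\subsection{The Characteristic Equation}
\label{app:char}

We prove \cref{lem:char}. Multiplying $p$ and $q$ by $z$ leaves $g$ unchanged. It adds to the state an old iterate that is never used, and so adds only zero multipliers. We may therefore assume that $k$ is even.

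Let $H_t$ equal $H$ for even $t$ and $H'$ for odd $t$. The linearization of \cref{eq:method} is
\[
\sum_{j=0}^k r_j\,x_{t+j}+\sum_{j=0}^{k-1}q_j\,(H_{t+j}-I)\,x_{t+j}=0 .
\]
Group the unknowns into pairs $X_s=(x_{2s},x_{2s+1})$. If $\lambda$ stands for the shift in $s$, then the shift in $t$ acts on pairs as
\[
Z(\lambda)=\begin{pmatrix}0&I\\ \lambda I&0\end{pmatrix},\qquad Z(\lambda)^2=\lambda I .
\]
The recurrence becomes $P(\lambda)X=0$, where $P(\lambda)=r(Z)+q(Z)K$. This matrix polynomial has degree $k/2$, and its leading coefficient is block lower triangular with identity diagonal blocks. The Jacobian $M$ is its block companion matrix, so $\det(\lambda I-M)=\det P(\lambda)$.

Now put $\lambda=z^2$ with $|z|\ge1$. Conjugation by $\diag(I,zI)$ turns $Z$ into $zJ$ and fixes $K$. Since $(zJ)^{-1}=J/z$, we obtain
\[
\det(z^2I-M)=\det\bigl(r(zJ)+q(zJ)K\bigr)=\bigl(r(z)\,r(-z)\bigr)^d\,\chi_g(1/z).
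\]
By admissibility, $r(\pm z)\ne0$ for $|z|\ge1$. The map $\zeta\mapsto\zeta^{-2}$ is locally invertible away from zero, so the multiplicities agree. \qed

\subsection{Generic Orbits Are Gapped}
\label{app:generic}

We prove \cref{thm:index}(d). The condition $n_0>0$ is the vanishing of the polynomial $\det S$, which is nonzero at $H=H'=I$. It therefore defines a closed null set.

Being gapped is an open condition. Indeed, $s_{d+1}(\nu)-s_d(\nu)\ge2\nu-2\|K\|$, so locally only a compact range of $\nu$ matters. It remains to show that the pairs for which some $S(\nu)$ with $\nu\ge1$ has a multiple eigenvalue $e$ form a null set.

If $(x,y)\in\ker(S(\nu)-eI)$, then $y=-(H-(1+e)I)x/\nu$. So the kernel projects injectively to its first component, and a multiple eigenvalue requires $d\ge2$. It also requires a two-dimensional subspace $\mathcal X\subset\R^d$ with
\begin{equation}
\bigl(H'-(1+e)I\bigr)\bigl(H-(1+e)I\bigr)x=\nu^2x\qquad\text{for all }x\in\mathcal X .
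\label{eq:incidence}
\end{equation}

Let $D=d(d+1)/2$, and consider the semialgebraic set of tuples $(\nu,e,H,\mathcal X,H')$ that satisfy \cref{eq:incidence}. The first four entries range over a space of dimension $2+D+2(d-2)$. Fix them, and suppose that a solution $H'$ exists. Since $\nu\ne0$, the subspace $(H-(1+e)I)\mathcal X$ is two-dimensional, and \cref{eq:incidence} prescribes $H'$ on it. The symmetric matrices with this prescription form an affine space of dimension $(d-2)(d-1)/2=D-(2d-1)$.

The set of tuples thus has dimension at most
\[
2+D+2(d-2)+D-(2d-1)=2D-1 .
\]
Its projection to the $2D$-dimensional space of pairs $(H,H')$ is semialgebraic of positive codimension, and hence null. \qed

\end{document}
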